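\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\K}{\mathsf{K}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Nr}{\mathsf{N}_{\mathrm{r}}}
\newcommand{\Kc}{\mathsf{K}_{\mathrm{c}}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Len}{\mathsf{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\Fq}{\mathbb{F}_{\mathsf{q}}}

\begin{document}

\title{On Decentralized Linearly Separable Computation: A Short Proof of the Optimal Communication Cost Under the Cyclic Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized linearly separable computation, each of $\N$ workers must obtain $\Kc$ linear combinations of $\K$ messages over $\Fq$ from its local messages and the broadcasts of any $\Nr$ workers. Suppose that $\N$ divides $\K$, that $\Nr\geq2$, and that the datasets are assigned cyclically with the minimum computation cost. Chen, Cheng, Huang, and Wu showed that, for uniformly random demands and an error probability vanishing as $\q\to\infty$, the optimal communication cost is $\Nr\min\{\Kc,\K/\N\}$. We give a short, self-contained proof of this result. The workers exchange more than they are asked to compute, using one fixed convolution. After a worker cancels its local messages, the other workers' signals are the coefficients of a multiple of a known polynomial, so decoding takes one Vandermonde system and one polynomial division. The scheme is deterministic and has zero error for every demand matrix and every field with $\q\geq\N$. The matching converse for uniformly random demands is a counting argument.
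\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

A computation spread over many workers is slowed both by the data they must communicate and by the workers that respond late. Gradient coding \cite{GC} protects a sum of partial results against such stragglers by replicating the datasets and coding the responses. Distributed linearly separable computation, introduced by Wan, Sun, Ji, and Caire \cite{Wan}, replaces the single sum by $\Kc$ linear combinations of $\K$ messages, which a master collects from any $\Nr$ out of $\N$ workers.

Chen, Cheng, Huang, and Wu \cite{Chen} studied the version without a master, in which every worker wants the result. They determined the optimal communication cost for uniformly random demands over large fields, under the cyclic assignment with the minimum computation cost. Theirs is the only earlier proof known to us. For $\Kc\leq\K\Nr/\N$ it invokes the scheme of \cite{Wan}. For larger $\Kc$, each worker sends random vectors from the part of the demand space that it can compute. Decodability is then derived by two nested inductions on subspace dimensions. These rest on \cite[Lemma 2]{Wan}, which in turn needs a substantial nonvanishing argument in order to apply the Schwartz--Zippel lemma. The converse is obtained by reference to \cite[Appendix B]{Wan}.

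The difficulty in this route comes from keeping the transmissions inside the demand space, which the problem does not require. For $\Kc\geq\K/\N$ the optimal cost does not depend on $\Kc$, so one may as well deliver \emph{all} the messages to every worker. For $\Kc<\K/\N$ the same can be done after a local compression. The demand matrix then plays no part in the coding problem. This paper contributes the following, for $\N$ dividing $\K$, $\Nr\geq2$, and the cyclic assignment with the minimum computation cost.

\begin{itemize}
\item We reduce achievability, for all $\Kc$, to a single exchange of $\N$ packets, and solve that problem by polynomial multiplication. This replaces the inductions of \cite{Chen} as well as the scheme and the rank lemma of \cite{Wan}.
\item The resulting scheme attains the cost of \cite{Chen} with zero error, for every demand matrix and every field of size at least $\N$.
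\item We prove the converse for uniformly random demands by counting the possible outputs of one decoder. The optimality theorem of \cite{Chen} is thus proved in full from elementary linear algebra.
\end{itemize}

Several ingredients are known. Delivering all packets to all nodes is the cooperative data exchange problem of El Rouayheb, Sprintson, and Sadeghi \cite{CDE}, which has been studied with unreliable clients \cite{HS} and with MDS codes \cite{LG}. Closest to our Lemma~\ref{exchange} is the work of Song \emph{et al.} \cite{Song}. There each client sends one packet, and robustness is expressed through the minimum distance of the code that a receiver sees after cancelling its own packets. Their general existence result uses generic coefficients over a large field. Encoding by cyclic shifts of one codeword of an MDS code was used for gradient coding by Raviv \emph{et al.} \cite{Raviv}, and our Vandermonde step is the classical argument behind the BCH bound \cite{MS}. For $\Kc<\K/\N$, the treatment of each demanded combination as a separate sum follows \cite{Wan}.

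Deterministic schemes have also appeared recently for a single receiver. Mathew and Krishnan \cite{MK} handle prescribed demands by nested cyclic codes, at computation cost $\frac{\K}{\N}(\N-\Nr+\Kc)$. Xu and Ge \cite{XG} give parity-check constructions for MDS demands without stragglers. The works cited in these two paragraphs are mentioned for credit only, and none of their results is assumed below.

\emph{Notations:} We write $[a:b]$ for the set of integers from $a$ to $b$, which is empty if $a>b$, and $[n]$ for $[1:n]$. The field with $\q$ elements is $\Fq$. Semicolons inside brackets denote vertical stacking.

\section{System Model and Problem Formulation}
\label{Sec:Model}

We use the $(\K,\N,\Nr,\Kc,\M)$ model of \cite{Chen}, in which $\N$ divides $\K$ and $\Kc\in[\K]$. Dataset $D_k$ yields a message $W_k=f_k(D_k)\in\Fq^{1\times\Len}$, for $k\in[\K]$. The $\N$ workers share a noiseless broadcast link, and all of them want
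\begin{equation*}
\mathbf{F}\mathbf{W},\qquad \mathbf{W}:=[W_1;\ldots;W_{\K}],
\end{equation*}
where $\mathbf{F}\in\Fq^{\Kc\times\K}$ is the demand matrix. The entries of $\mathbf{F}$ and $\mathbf{W}$ are mutually independent and uniform on $\Fq$. Throughout, we abbreviate
\begin{equation*}
t:=\K/\N,\qquad s:=\N-\Nr,\qquad m:=\min\{\Kc,t\}.
\end{equation*}

For $k\in[\N]$, define \emph{block} $k$ as
\begin{equation*}
\mathbf{V}_k:=[W_k;W_{k+\N};\ldots;W_{k+(t-1)\N}]\in\Fq^{t\times\Len},
\end{equation*}
and let $\mathbf{F}_k\in\Fq^{\Kc\times t}$ consist of the corresponding columns of $\mathbf{F}$. Then
\begin{equation}\label{task}
\mathbf{F}\mathbf{W}=\sum_{k=1}^{\N}\mathbf{F}_k\mathbf{V}_k .
\end{equation}
Indices of workers and blocks are read modulo $\N$. A scheme has three phases.

\subsubsection{Data Assignment Phase}
Under the \emph{cyclic assignment}, worker $n$ receives the datasets of blocks
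\begin{equation}\label{CA}
n,\ n+1,\ \ldots,\ n+s.
\end{equation}
Its \emph{computation cost} is $\M=t(s+1)=\frac{\K}{\N}(\N-\Nr+1)$. This is the minimum, since a dataset stored at only $s$ workers could be lost to the stragglers.

\subsubsection{Computing Phase}
All workers know $\mathbf{F}$. Worker $n$ computes its local messages and forms a signal $X_n$ of $\T_n$ symbols, as an arbitrary function of those messages and $\mathbf{F}$. The length $\T_n$ is fixed in advance. Only the workers in a responding set $\mathcal{A}\subseteq[\N]$ of size $\Nr$ deliver their signals, and $\mathcal{A}$ is unknown when the signals are formed.

\subsubsection{Decoding Phase}
Every worker $j\in[\N]$, responding or not, estimates $\mathbf{F}\mathbf{W}$ from $\mathbf{F}$, $\mathcal{A}$, its local messages, and $\{X_n:n\in\mathcal{A}\setminus\{j\}\}$. Let $\varepsilon_j$ be its error probability, maximized over $\mathcal{A}$. We allow encoders and decoders to use a common random seed independent of $(\mathbf{F},\mathbf{W})$.

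A scheme is \emph{achievable} if every $\varepsilon_j$ tends to $0$ as $\q\to\infty$. Its \emph{communication cost} is
\begin{equation}\label{cost}
\R:=\max_{\mathcal{A}\subseteq[\N]:\,|\mathcal{A}|=\Nr}\ \frac{1}{\Len}\sum_{n\in\mathcal{A}}\T_n .
\end{equation}
The least cost of an achievable scheme under \eqref{CA} is denoted by $\R^*_{\mathrm{cyc}}$.

\emph{Benchmark Scheme \cite{Wan}:} If each worker acts as the master of \cite{Wan}, the cost is $\max\{\Nr m,\Kc\}$. We use this value only for comparison.

\section{Main Results}
\label{Sec:Results}

If $\Nr=1$, every worker holds all the data and the cost is $0$. For the other values of $\Nr$, the two theorems below recover Theorems 1 and 2 of \cite{Chen}, the first in a stronger form.

\begin{Theorem}\label{Thrm:achievability}
Let $\N$ divide $\K$, let $\Nr\in[2:\N]$, and let $\M=\frac{\K}{\N}(\N-\Nr+1)$. For every prime power $\q\geq\N$ and every $\Len\geq1$, there is a deterministic linear scheme under the cyclic assignment whose communication cost is
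\begin{equation*}
\R_{\mathrm{dec}}=
\begin{cases}
\Nr\Kc, & 1\leq\Kc<\K/\N,\\[2pt]
\frac{\K}{\N}\Nr, & \K/\N\leq\Kc\leq\K,
\end{cases}
\end{equation*}
and in which every worker decodes correctly for every $\mathbf{F}$, every $\mathbf{W}$, and every responding set.
\end{Theorem}

\begin{proof}
Section~\ref{Sec:Scheme} gives a scheme with $\T_n=m\Len$ for all $n$, whose cost is $\Nr m=\R_{\mathrm{dec}}$.
\end{proof}

\begin{Remark}
The guarantee in \cite{Chen} holds with high probability over $\mathbf{F}$ and the random encoders, as $\q\to\infty$. Theorem~\ref{Thrm:achievability} has no exceptional demands. It is proved with a different scheme, and we make no claim about the particular random scheme of \cite{Chen}.
\end{Remark}

\begin{Theorem}[Optimality]\label{Thrm:optimality}
Let $\N$ divide $\K$, let $\Nr\in[2:\N]$, and let $\M=\frac{\K}{\N}(\N-\Nr+1)$. For uniformly random demands as in Section~\ref{Sec:Model},
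\begin{equation*}
\R^*_{\mathrm{cyc}}=\R_{\mathrm{dec}}=\Nr\min\{\Kc,\K/\N\}.
\end{equation*}
\end{Theorem}

\begin{proof}
By Theorem~\ref{Thrm:achievability} and \eqref{cost}, it suffices to show that an achievable scheme has $\T_n\geq m\Len$ for every $n$ once $\q$ is large. We use the same straggler pattern as \cite{Chen}, which follows \cite[Appendix B]{Wan}.

Fix $n$ and take $\mathcal{A}=\{n,n+1,\ldots,n+\Nr-1\}$. Block $n$ is held only by workers $n-s,\ldots,n$, so worker $n$ is its only holder in $\mathcal{A}$. Since $\Nr\geq2$, worker $n+1$ does not hold it.

Condition on $\mathbf{F}$, the seed, and all blocks other than $\mathbf{V}_n$. Everything that worker $n+1$ observes is now fixed except $X_n$, so its estimate takes at most $\q^{\T_n}$ values. By \eqref{task}, its target is a constant plus $\mathbf{F}_n\mathbf{V}_n$, and is therefore uniform on a set of size $\q^{\Len\operatorname{rank}\mathbf{F}_n}$. The conditional probability of correct decoding is thus at most $\q^{\T_n-\Len\operatorname{rank}\mathbf{F}_n}$.

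If $\operatorname{rank}\mathbf{F}_n<m$, then some row of the leading $m\times m$ submatrix of $\mathbf{F}_n$ lies in the span of the rows above it. This has probability at most $\sum_{i=1}^{m}\q^{i-1-m}<1/(\q-1)$. Averaging gives
\begin{equation*}
1-\varepsilon_{n+1}\leq\frac{1}{\q-1}+\q^{\T_n-m\Len}.
\end{equation*}
If the integer $\T_n$ is smaller than $m\Len$, the right side is at most $2/(\q-1)$. This is impossible for large $\q$, because $\varepsilon_{n+1}\to0$.
\end{proof}

\begin{Remark}
The converse covers nonlinear schemes and all message lengths. It does use the distribution of $\mathbf{F}$, as a particular demand such as $\mathbf{F}=\mathbf{0}$ can cost less. Comparison with the benchmark recovers the observation of \cite{Chen} that local messages lower the optimal cost exactly when $\Kc>\K\Nr/\N$.
\end{Remark}

\section{Achievable Distributed Computing Scheme}
\label{Sec:Scheme}

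A small case shows how the polynomial product arises.

\begin{Example}
Let $\K=\N=\Kc=5$, $\Nr=3$, $\M=3$, and $\q=5$.

\emph{Data Assignment Phase:} Worker $n$ holds $D_n,D_{n+1},D_{n+2}$, with indices modulo $5$.

\emph{Computing Phase:} Over $\mathbb{F}_5$ we have $(x-1)(x-2)=x^2+2x+2$. Whatever $\mathbf{F}$ is, worker $n$ sends
\begin{equation*}
X_n=W_n+2W_{n+1}+2W_{n+2}.
\end{equation*}

\emph{Decoding Phase:} Worker $5$ lacks $W_3$ and $W_4$. Removing its local messages from $X_1,X_2,X_3,X_4$ leaves
\begin{equation*}
2W_3,\qquad 2W_3+2W_4,\qquad W_3+2W_4,\qquad W_4 .
\end{equation*}
These are the coefficients of $x,x^2,x^3,x^4$ in
\begin{equation*}
(x^2+2x+2)(W_3x+W_4x^2).
\end{equation*}
The product vanishes at $x=1$ and $x=2$, and these two equations restore any two missing coefficients. So any two of the four signals give $W_3$ and $W_4$, and hence $\mathbf{F}\mathbf{W}$. The other workers proceed by symmetry.

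\emph{Performance:} The cost is $3$, against $5$ for the benchmark.
\end{Example}

We now treat general parameters, with $\q\geq\N$.

\emph{Data Assignment Phase:} The datasets are assigned by \eqref{CA}.

\emph{Computing Phase:} Turn each block $k$ into a \emph{packet}
\begin{equation*}
Y_k:=
\begin{cases}
\mathbf{F}_k\mathbf{V}_k, & \Kc<t,\\
\mathbf{V}_k, & \Kc\geq t.
\end{cases}
\end{equation*}
In both cases $Y_k\in\Fq^{m\times\Len}$, and every holder of block $k$ can compute it. By \eqref{task}, the packets $Y_1,\ldots,Y_{\N}$ and $\mathbf{F}$ determine $\mathbf{F}\mathbf{W}$. It is therefore enough to deliver all packets to all workers.

Let $\alpha$ generate the multiplicative group of $\Fq$, and put
\begin{equation}\label{generator}
g(x):=\prod_{\ell=0}^{s-1}(x-\alpha^{\ell})=\sum_{i=0}^{s}g_ix^i,
\end{equation}
with $g=1$ when $s=0$. Worker $n$ sends the $m\Len$ entries of
\begin{equation}\label{signal}
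X_n:=\sum_{i=0}^{s}g_i\,Y_{n+s-i},
\end{equation}
which involves only its own packets $Y_n,\ldots,Y_{n+s}$.

\emph{Decoding Phase:} The following lemma is proved in the Appendix.

\begin{Lemma}\label{exchange}
Let $\q\geq\N$, let $j\in[\N]$, and let $\mathcal{B}\subseteq[\N]\setminus\{j\}$ have size $\Nr-1$. All the packets $Y_1,\ldots,Y_{\N}$ can be recovered linearly from $Y_j,\ldots,Y_{j+s}$ and $\{X_n:n\in\mathcal{B}\}$.
\end{Lemma}

For any responding set $\mathcal{A}$ and any worker $j$, the set $\mathcal{A}\setminus\{j\}$ has at least $\Nr-1$ elements. By Lemma~\ref{exchange}, worker $j$ obtains every packet, and then computes $\mathbf{F}\mathbf{W}$ by \eqref{task}.

\emph{Performance:} Each signal has $m\Len$ symbols, so the cost is $\Nr m$. No property of $\mathbf{F}$ or $\mathbf{W}$ was used. This proves Theorem~\ref{Thrm:achievability}.

\section{Conclusion}
\label{Sec:Conclusion}

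Under the cyclic assignment with the minimum computation cost, the optimal communication cost found in \cite{Chen} for random demands is attained by a plain exchange of packets. One convolution performs this exchange without error for every demand whenever $\q\geq\N$, and counting shows that random demands admit nothing cheaper. Our arguments do not address other assignments or larger computation costs.

\appendix[Proof of Lemma \ref{exchange}]

The statement and the rule \eqref{signal} are invariant under a cyclic shift of the indices, so take $j=\N$. This worker knows $Y_{\N},Y_1,\ldots,Y_s$ and lacks the $\Nr-1$ packets $Y_{s+1},\ldots,Y_{\N-1}$. Collect the missing packets in a polynomial $y$, and define $C_1,\ldots,C_{\N-1}$ by
\begin{equation}\label{product}
y(x):=\sum_{k=1}^{\Nr-1}Y_{s+k}\,x^k,\qquad
g(x)y(x)=\sum_{n=1}^{\N-1}C_nx^n .
\end{equation}
The product has this form because $y$ has no constant term and $s+\Nr-1=\N-1$. All operations on packets are entrywise.

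\emph{Step 1: Cancel the local packets.} Let $n\in[\N-1]$. By \eqref{product}, $C_n$ is the sum of those terms $g_iY_{n+s-i}$ of \eqref{signal} for which the integer $n+s-i$ lies in $[s+1:\N-1]$. In every other term, this integer lies in $[1:s]\cup[\N:\N+s-1]$, so modulo $\N$ it indexes a local packet. Subtracting these terms from $X_n$, the worker obtains $C_n$ for every $n\in\mathcal{B}$.

\emph{Step 2: Restore the other coefficients.} The set $\mathcal{E}:=[\N-1]\setminus\mathcal{B}$ has $s$ elements. If $s=0$, there is nothing to restore. Otherwise, evaluating \eqref{product} at the roots of $g$ in \eqref{generator} gives
\begin{equation*}
\sum_{n\in\mathcal{E}}(\alpha^{n})^{\ell}C_n=-\sum_{n\in\mathcal{B}}(\alpha^{n})^{\ell}C_n,
\qquad \ell\in[0:s-1].
\end{equation*}
This is an $s\times s$ Vandermonde system with a known right side. Its nodes $\alpha^n$, $n\in\mathcal{E}$, are distinct, because $\alpha$ has order $\q-1\geq\N-1$. It therefore determines $C_n$ for all $n\in\mathcal{E}$.

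\emph{Step 3: Divide.} The worker now knows $g(x)y(x)$. Division by the monic polynomial $g$ gives $y$, whose coefficients are the missing packets. Each of the three steps is linear, which proves the lemma. \hfill$\square$

\end{document}
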